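# The exact asymptotic radius of confidence regions for Reeb graphs of Lipschitz filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the minimax size of a confidence region for a Reeb graph in the interleaving distance. The filter is an unknown $1$-Lipschitz function on a fixed closed smooth manifold of dimension $d\ge2$ in Euclidean space. It is observed without noise at independent points drawn from a continuous positive density. Pegoraro, Conforti and Carrière bound the estimation error by the covering radius of the sample. We show that the optimal radius is asymptotically $\gamma_d$ times the covering radius, where $(2\gamma_d)^d$ is the volume of a ball divided by that of its inscribed double cone. On surfaces, $\gamma_2=\sqrt{\pi/8}$. The lower bound holds even when the manifold and the density are known. Every larger constant is achieved by a finite filtered graph built from the data and the dimension alone. The main tool is a sharp isoperimetric inequality, which bounds the interleaving distance between two Lipschitz filters in terms of the volume of the set where they differ.

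## 1 Introduction

The Reeb graph of a function describes how the components of its level sets are connected to one another. The interleaving distance of de Silva, Munch and Patel [dSMP16] separates non-isomorphic Reeb graphs, so a confidence ball in this metric constrains the graph itself.

Pegoraro, Conforti and Carrière [PCC26] construct such balls around the *PL–Reeb estimator*, obtained by interpolating the observed filter values on a proximity graph. For a $1$-Lipschitz filter and a sample of covering radius $\delta$, their error bound is $\delta$ with intrinsic distances and about $2\delta$ with Euclidean distances. In their experiments, this factor decides whether some features are declared significant. This raises the question of how small the radius can be made.

The answer depends on which changes to a filter can escape a random sample. Raising the maximum of a $1$-Lipschitz function by $h$ changes it on a ball of radius $h$, and the covering radius measures the largest empty ball. A saddle can be raised on a smaller set. Write $x=(x',x_d)\in\mathbb R^{d-1}\times\mathbb R$, and build the ridge $h-|x_d|$ across the valley $|x'|$. The ridge lies above the valley only on the double cone $\{|x'|+|x_d|<h\}$. We prove that this configuration is extremal.

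Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and set
$$
\kappa_d:=\operatorname{vol}\{|x'|+|x_d|<1\}=\frac{2v_{d-1}}{d},
\qquad
\gamma_d:=\frac12\Big(\frac{v_d}{\kappa_d}\Big)^{1/d}.
$$
Thus $\gamma_2=\sqrt{\pi/8}\approx0.627$ and $\gamma_3=2^{-2/3}\approx0.630$. The unit double cone lies between the balls of radii $1/\sqrt2$ and $1$, so $1/2<\gamma_d<1/\sqrt2$ for all $d\ge2$.

**Contributions.** Fix a closed connected smooth manifold $M\subset\mathbb R^m$ of dimension $d\ge2$, and a continuous density on $M$ with minimum $p_0>0$. The covering radius of $n$ independent points is asymptotic to
$$
\delta_n:=\Big(\frac{\log n}{v_d\,p_0\,n}\Big)^{1/d}.
$$
The filter is $1$-Lipschitz and is known only through its exact values at these points.

- We prove that no confidence procedure improves on the radius $\gamma_d\delta_n$ to first order. For every $\gamma<\gamma_d$ and every procedure, there are Morse filters for which the probability of covering the target with a set of diameter at most $2\gamma\delta_n$ tends to zero (Theorem 6.1).

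- We prove that this constant is exact. For every $\gamma>\gamma_d$, we construct a ball which, with probability tending to one, has radius at most $\gamma\delta_n$ and contains the target, simultaneously for all filters (Theorem 5.1). The construction uses Euclidean coordinates, observed values and $d$.

- We establish a sharp stability inequality. If two $1$-Lipschitz functions on $\mathbb R^d$ agree outside a bounded set, their Reeb cosheaves satisfy
$$
\kappa_d\;d_I(\mathcal F_f,\mathcal F_g)^d\le\operatorname{vol}\{f\ne g\},
$$
and equality can occur with $f\ne g$ (Corollary 3.1).

- We show that the gain requires both a new estimator and an assumption on the sample. The PL–Reeb estimator, at any scale allowed in [PCC26], cannot achieve a constant below $1$ (Proposition 6.1). For worst-case samples of $M$, no estimator can (Proposition 6.2).

**Related work.** The closest upper bounds in the interleaving distance are those of [PCC26] and of Bjerkevik, Blaser and Salbu [BBS25]. Both are expressed through the covering radius. Carrière, Michel and Oudot [CMO18] show that Mapper is minimax up to a logarithmic factor for an extended-persistence pseudometric. André, Li, Loiseaux and Oudot [ALLO24] prove a result of the same kind for the persistent homology of sampled functions, extending [CGOS11]. These lower bounds have unspecified constants and no logarithm. In our model we obtain both the logarithm and the constant. Unlike the lower bound of [CMO18], ours needs the filter to be unknown away from the sample.

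Bubenik, Carlsson, Kim and Luo [BCKL09] find sharp sup-norm constants for noisy regression on manifolds and deduce upper bounds for persistence diagrams. Sup-norm stability cannot give Theorem 5.1: the distance to the sample and its negative produce the same data, and differ by twice the covering radius.

Our estimator uses McShane's Lipschitz extension [McS34]. Upper and lower extensions are classical in optimal recovery, and were applied to barcodes by Chubet, Gardner and Sheehy [CGS22]. The approximation of a manifold by local convex hulls follows Divol [Div21]. Other borrowed arguments are credited where they occur.

**Outline.** Section 2 fixes the setting. Section 3 compares the interleaving distance with volume. Section 4 defines the estimator, and Section 5 derives its confidence region. Section 6 contains the lower bounds.

## 2 Background

### 2.1 Reeb cosheaves and interleavings

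Intervals are open and may be unbounded. For $I=(a,b)$, write $I^\varepsilon=(a-\varepsilon,b+\varepsilon)$. The *Reeb cosheaf* of a continuous function $f\colon X\to\mathbb R$ is the functor
$$
\mathcal F_f(I):=\pi_0\big(f^{-1}(I)\big),
$$
whose structure maps are induced by inclusions. For Morse functions on closed manifolds, and for piecewise-linear functions on finite graphs, it is equivalent to the Reeb graph [dSMP16].

An *$\varepsilon$-interleaving* between $\mathcal F$ and $\mathcal G$ is a pair of natural transformations $\mathcal F(I)\to\mathcal G(I^\varepsilon)$ and $\mathcal G(I)\to\mathcal F(I^\varepsilon)$ whose two composites are structure maps. The infimum of such $\varepsilon$ is $d_I(\mathcal F,\mathcal G)$. It satisfies the triangle inequality. For functions on the same space, inclusions of preimages give
$$
d_I(\mathcal F_f,\mathcal F_g)\le\|f-g\|_\infty. \tag{1}
$$

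**Lemma 2.1.** *If $\mathcal F_u$ and $\mathcal F_{u'}$ are $\varepsilon$-interleaved, then the number of components of $\{u'<t+\varepsilon\}$ that meet $\{u'<t-\varepsilon\}$ is at most the number of components of $\{u<t\}$.*

*Proof.* The structure map $\mathcal F_{u'}(-\infty,t-\varepsilon)\to\mathcal F_{u'}(-\infty,t+\varepsilon)$ factors through $\mathcal F_u(-\infty,t)$. ∎

### 2.2 Manifolds and samples

Throughout, $M\subset\mathbb R^m$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge2$. Lipschitz constants and open balls $B(x,r)$ in $M$ refer to the geodesic distance $d_M$. We use two standard consequences of compactness.

- **(G1)** For each $L>1$ there is $r_L>0$ such that every $\exp_x$ is an $L$-bi-Lipschitz diffeomorphism from the ball of radius $r_L$ in $T_xM$ onto $B(x,r_L)$. It therefore distorts volumes by a factor of at most $L^d$.
- **(G2)** Uniformly on $M$, one has $\exp_x(w)=x+w+O(|w|^2)$ and $d_M(x,y)=|x-y|+O(|x-y|^2)$.

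The sample $S_n=\{X_1,\dots,X_n\}$ is i.i.d. from a measure $P$ with continuous density $p$, and $p_0=\min p>0$. The *data* are the pairs $(X_i,f(X_i))$. All limits are taken with $M$ and $P$ fixed.

Write $d_H$ and $d_H^E$ for the intrinsic and Euclidean Hausdorff distances. By Penrose and Yang [PY25, Theorem 2.6 and Remark 2.8], almost surely,
$$
d_H(S_n,M)/\delta_n\to1,\qquad d_H^E(S_n,M)/\delta_n\to1. \tag{2}
$$

The PL–Reeb estimator $\mathcal R_\delta$ of [PCC26] joins sample points at distance at most $2\delta$, extends $f$ affinely along the edges, and takes the Reeb cosheaf. Their Theorem 4.1 gives $d_I(\mathcal F_f,\mathcal R_\delta)\le\delta$ for the intrinsic version, when $f$ is constructible and $1$-Lipschitz and $\delta\ge d_H(S_n,M)$.

### 2.3 Isoperimetry in a ball

We need the classical fact that an equatorial disc has least area among hypersurfaces bisecting a ball.

**Theorem 2.1** ([BS79]; see also [BZ88, §18]). *Let $B\subset\mathbb R^d$ be an open ball of radius $r$, and let $E$ be an open set with $\operatorname{vol}(E\cap B)=\frac12\operatorname{vol}B$. Then $\mathcal H^{d-1}(B\cap\partial E)\ge v_{d-1}r^{d-1}$.*

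## 3 Comparing the interleaving distance with volume

We first consider ordered filters $f\le g$. Passing from $f$ to $g$ can block a connection between two points, or it can fill in a component of a sublevel set. We control these two effects separately and then assemble an interleaving.

### 3.1 Blocked connections

**Lemma 3.1** (Double-cone lemma). *Let $U\subseteq\mathbb R^d$ be open and convex, let $f\le g$ be $L$-Lipschitz on $U$, and let $h>0$. Let $\ell$ be a path in $\{f<b\le g\}$ whose endpoints $x,y$ satisfy $g(x)=g(y)=b$, and whose open $h/L$-neighbourhood lies in $U$. Suppose that the component $\Omega_0$ of $\{f<g\}$ containing $\ell$ satisfies*
$$
\operatorname{vol}\Omega_0<\kappa_d(h/L)^d .
$$
*Then, for every $a<b$, the points $x$ and $y$ are joined by a path in $\{a<g<b+h\}$.*

*Proof.* After an affine change of the function values, we may assume $L=1$ and $b=0$. Replace $f$ by $g$ outside $\Omega_0$. The new function is still $1$-Lipschitz, because any segment leaving $\Omega_0$ meets $\partial\Omega_0$, where $f=g$. We may thus assume that $\{f<g\}=\Omega_0$.

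Let $A$ and $A'$ be the components of $\{g<h\}$ containing $x$ and $y$. Suppose that $A\ne A'$. Fix $r\in(0,h)$, and set $E=A\cap\{g<r\}$. Since $g$ is $1$-Lipschitz, $B(x,r)\subseteq E$ and $B(y,r)\subseteq A'$. The continuous function
$$
s\longmapsto\operatorname{vol}\big(E\cap B(\ell(s),r)\big)
$$
therefore starts at the full volume of the ball and ends at $0$. Hence $E$ bisects some ball $B=B(\ell(s),r)$.

We have $U\cap\partial E\subseteq A\cap\{g=r\}$. Moreover $f<r$ on $B$, because $f(\ell(s))<0$. Thus $B\cap\partial E\subseteq\Omega_0$, and Theorem 2.1 gives
$$
\mathcal H^{d-1}\big(\Omega_0\cap A\cap\{g=r\}\big)\ge v_{d-1}r^{d-1}.
$$
The same estimate holds for $A'$, which is disjoint from $A$. By the coarea formula,
$$
\operatorname{vol}\Omega_0\ge\int_{\Omega_0}|\nabla g|
\ge\int_0^h\mathcal H^{d-1}\big(\Omega_0\cap\{g=r\}\big)\,dr
\ge\int_0^h2v_{d-1}r^{d-1}\,dr=\kappa_dh^d .
$$
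This contradicts the hypothesis, so $A=A'$.

The open sets $U_1=\{g<h\}$ and $U_2=\{g>a\}$ cover $U$. We have just joined $x$ to $y$ in $U_1$, and $\ell$ joins them in $U_2$. Since $H_1(U)=0$, the Mayer–Vietoris map
$$
H_0(U_1\cap U_2)\to H_0(U_1)\oplus H_0(U_2)
$$
is injective. Hence $x$ and $y$ are joined in $U_1\cap U_2$. ∎

From now until Theorem 3.1, let $f\le g$ be $L$-Lipschitz functions, and set $\Omega=\{f<g\}$. We assume that every component of $\Omega$ has volume at most $V$, that
$$
h>L^3(V/\kappa_d)^{1/d}, \tag{3}
$$
and that one of the following holds.

- **(E)** The domain is $\mathbb R^d$, $L=1$, and $\Omega$ is bounded.
- **(M)** The domain is $M$, $L>1$, $h\le r_L/2$, and every component of $\Omega$ has diameter at most $r_L/2$.

For $I=(a,b)$, define the open set
$$
W_I:=\{f<b\}\cap\{g>a\}.
$$
It contains both $f^{-1}(I)$ and $g^{-1}(I)$.

**Lemma 3.2.** *If two points of $g^{-1}(a,b)$ lie in the same component of $W_{(a,b)}$, then they lie in the same component of $g^{-1}(a,b+h)$.*

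*Proof.* The case $b=+\infty$ is immediate. Otherwise, join the points by a path in $W_{(a,b)}$, and consider its maximal excursions into $\{g>b\}$. By uniform continuity, only finitely many of them reach the level $b+h$. Each is a path $\ell$ in $\{f<b\le g\}$, with $g=b$ at its endpoints. It suffices to replace each such $\ell$ by a path in $g^{-1}(a,b+h)$.

In case (E), Lemma 3.1 does this. In case (M), pull back by the exponential map at the initial point of $\ell$, taking for $U$ the ball of radius $r_L$. The functions become $L^2$-Lipschitz, and $\ell$ stays within $r_L/2$ of the origin. The relevant component has volume at most $L^dV<\kappa_d(h/L^2)^d$, so Lemma 3.1 applies again. ∎

### 3.2 Filled components

A *pocket* is a pair $(C,b)$, where $b\in\mathbb R$ and $C$ is a component of $\{f<b\}$ on which $g\ge b$. We will use the following observation:
$$
\text{if a component }C\text{ of }W_{(a,b)}\text{ misses }\{g<b\},\text{ then }(C,b)\text{ is a pocket.} \tag{4}
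$$
Indeed, a limit point of $C$ in $\{f<b\}$ satisfies $g\ge b>a$. It therefore belongs to $W_{(a,b)}$, and hence to $C$. So $C$ is both open and closed in $\{f<b\}$.

**Lemma 3.3.** *One can assign a point $z(C,b)$ to each pocket so that, with $t=g(z(C,b))$, the following hold.*

1. *We have $b\le t<b+h$.*
2. *For every interval $J\ni t$, the point $z(C,b)$ and the set $C$ lie in the same component of $W_J$.*
3. *For $b'\ge b$, let $C_{b'}$ be the component of $\{f<b'\}$ containing $C$. Then $(C_{b'},b')$ is a pocket if and only if $b'\le t$, and in that case $z(C_{b'},b')=z(C,b)$.*

*Proof.* Fix $x\in C$. If $(C_{b'},b')$ is a pocket, then $b'<f(x)+h$. Otherwise $B(x,h/L)\subseteq C_{b'}\subseteq\Omega$, whereas this ball has volume at least $v_d(h/L^2)^d>V$.

The levels $b'\ge b$ for which $(C_{b'},b')$ is a pocket form an initial segment of $[b,\infty)$. Its supremum $t$ satisfies $t\le f(x)+h<b+h$. The supremum is attained: if $t>b$, then $C_t=\bigcup_{b\le b'<t}C_{b'}$ by compactness of paths, so $g\ge t$ on $C_t$.

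For $\varepsilon>0$, let $D_\varepsilon$ be the component of $W_{(t-\varepsilon,t+\varepsilon)}$ containing $C_t$. By (4) and the maximality of $t$, it contains a point $z_\varepsilon$ with $g(z_\varepsilon)<t+\varepsilon$. We may take $z_\varepsilon\in\overline\Omega$. This is clear if $D_\varepsilon\subseteq\Omega$. Otherwise $D_\varepsilon$ meets $\partial\Omega$, and at such a point $g=f<t+\varepsilon$.

Since $\overline\Omega$ is compact, the points $z_\varepsilon$ have an accumulation point $z$ as $\varepsilon\downarrow0$. It satisfies $f(z)\le g(z)=t$. The sets $D_\varepsilon$ are nested, so
$$
z\in\overline{D_\varepsilon}\cap W_{(t-\varepsilon,t+\varepsilon)}=D_\varepsilon
\qquad\text{for every }\varepsilon>0 .
$$
Choose one such $z$ for each maximal pocket $(C_t,t)$, and assign it to all pockets leading to that maximal pocket. Properties 1 and 3 hold by construction. Property 2 holds because $D_\varepsilon\subseteq W_J$ for small $\varepsilon$. ∎

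### 3.3 Conclusion of the comparison

**Theorem 3.1** (One-sided comparison). *Let $f\le g$ be $L$-Lipschitz, and let every component of $\{f<g\}$ have volume at most $V$. Assume (3), and either (E) or (M). Then*
$$
d_I\big(\mathcal F_f,\mathcal F_{g-h/2}\big)\le h/2 .
$$

*Proof.* Set $\mathcal B(I)=\pi_0(W_I)$. Inclusions induce natural transformations $j_f\colon\mathcal F_f\to\mathcal B$ and $j_g\colon\mathcal F_g\to\mathcal B$. We construct maps
$$
q_g\colon\mathcal B(a,b)\to\mathcal F_g(a,b+h).
$$
Let $C$ be a component of $W_{(a,b)}$. If $C$ meets $\{g<b\}$, call every point of the intersection a *representative* of $C$. Otherwise $(C,b)$ is a pocket by (4), and its representative is $z(C,b)$. Define $q_g(C)$ as the component of $g^{-1}(a,b+h)$ containing a representative. This is well defined by Lemma 3.2 and Lemma 3.3(1).

To check naturality, let $(a,b)\subseteq(a',b')$, and let $C'$ be the component of $W_{(a',b')}$ containing $C$. We claim that a representative of $C$ also represents $C'$. This is immediate if $C$ meets $\{g<b\}$. Otherwise put $z=z(C,b)$. There are two cases.

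- If $C'$ misses $\{g<b'\}$, the claim follows from (4) and Lemma 3.3(3).
- If $C'$ meets $\{g<b'\}$, then so does $C_{b'}\supseteq C'$. Lemma 3.3(3) gives $g(z)<b'$, so $g(z)\in(a',b')$. By Lemma 3.3(2), $z\in C'$, and the claim follows.

The composite $q_gj_g$ is a structure map, since every point of $g^{-1}(a,b)$ represents its own component of $W_{(a,b)}$. The composite $j_gq_g$ is also a structure map, since $C$ and its representative lie in the same component of $W_{(a,b+h)}$. For pockets, this is Lemma 3.3(2).

Applying the construction to the pair $-g\le-f$ gives natural maps
$$
q_f\colon\mathcal B(a,b)\to\mathcal F_f(a-h,b)
$$
such that $q_fj_f$ and $j_fq_f$ are structure maps. By naturality, both composites of
$$
q_gj_f\colon\mathcal F_f(a,b)\to\mathcal F_g(a,b+h)
\quad\text{and}\quad
q_fj_g\colon\mathcal F_g(a,b)\to\mathcal F_f(a-h,b)
$$
are structure maps. Since $\mathcal F_{g-h/2}(a,b)=\mathcal F_g(a+h/2,b+h/2)$, these two maps form the required $h/2$-interleaving. ∎

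**Corollary 3.1** (Sharp volume stability). *Let $f,g\colon\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and equal outside a bounded set. If every component of $\{f\neq g\}$ has volume at most $V$, then*
$$
d_I(\mathcal F_f,\mathcal F_g)\le(V/\kappa_d)^{1/d}.
$$
*The constant is optimal.*

*Proof.* Let $u=\max\{f,g\}$ and $h>(V/\kappa_d)^{1/d}$. By Theorem 3.1, both $\mathcal F_f$ and $\mathcal F_g$ are within $h/2$ of $\mathcal F_{u-h/2}$. This gives the inequality. A pair attaining equality is constructed in Section 6.1. ∎

## 4 Shifted envelope estimators

The upper Lipschitz extension of the data lies above the true filter and touches it at every sample point. Theorem 3.1 suggests lowering this extension by a constant. We implement the idea on a finite graph, without knowledge of $M$.

### 4.1 Construction

Fix $\eta\in(0,1/2]$, and set $L=1+\eta$. Let $k=\lfloor n/(\log n)^2\rfloor$, with $n$ large enough that $2\le k<n$. Following the logarithmic rate correction proposed in [PCC26, Section 5.2], define
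$$
\hat\delta:=d_H^E(S_k,S_n)\Big(\frac{k\log n}{n\log k}\Big)^{1/d}.
$$

1. Let $Q=\lceil49/\eta^2\rceil$. Let $Z\subset\mathbb R^m$ consist of all averages of $Q$ sample points, with repetitions allowed, whose pairwise Euclidean distances are at most $7\hat\delta$.

2. Let $\Gamma$ be the abstract graph on $Z$ in which distinct points $z,z'$ are adjacent when $|z-z'|\le5\eta\hat\delta$.

3. For $z\in Z$, set
$$
\hat g(z):=\min\big\{f(X_i)+L|z-X_i|\;:\;|z-X_i|\le4\hat\delta/\eta\big\}.
$$
The minimum is over a non-empty set, since $4/\eta>7$. Extend $\hat g$ affinely along the edges of $\Gamma$.

The estimator and its radius are
$$
\widehat{\mathcal E}_n:=\mathcal F_{\hat g-L^4\gamma_d\hat\delta},
\qquad
\hat r_n:=\big(L^4\gamma_d+16\eta\big)\hat\delta .
$$
In particular, $\widehat{\mathcal E}_n$ is the cosheaf of a finite Reeb graph.

### 4.2 Stability under discretization

The next lemma adapts the proof of [PCC26, Theorem 4.1] to approximate positions and values.

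**Lemma 4.1.** *Let $g\colon M\to\mathbb R$ be $L$-Lipschitz. Let $\hat g$ be affine on the edges of a finite graph $\Gamma$ with vertex set $Z$. Suppose that $\pi\colon Z\to M$ and $r>0$ satisfy the following conditions.*

1. *The balls $B(\pi z,r)$ cover $M$.*
2. *Distinct vertices with $d_M(\pi z,\pi z')<2r$ are adjacent, and adjacent vertices satisfy $d_M(\pi z,\pi z')\le3r$.*
3. *Every vertex satisfies $|\hat g(z)-g(\pi z)|\le Lr$.*

*Then $d_I(\mathcal F_g,\mathcal F_{\hat g})\le4Lr$.*

*Proof.* Put $e=4Lr$, and extend $\pi$ to the edges along shortest paths. If $y,y'$ lie on the same closed edge, then
$$
|g(\pi y)-\hat g(y')|\le e,\qquad|\hat g(y)-\hat g(y')|\le2e. \tag{5}
$$
The first inequality holds when $y'$ is an endpoint, and hence for all $y'$ by affineness. The second follows from the first. Thus $\pi$ induces natural maps $\alpha\colon\mathcal F_{\hat g}(I)\to\mathcal F_g(I^e)$.

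For a component $C$ of $g^{-1}(I)$, let $Z(C)$ be the set of vertices $z$ such that $B(\pi z,r)$ meets $C$. These balls cover the connected set $C$. By condition 2, $Z(C)$ spans a connected subgraph, and by condition 3 this subgraph lies in $\hat g^{-1}(I^e)$. Let $\beta(C)\in\mathcal F_{\hat g}(I^e)$ be its component. The maps $\beta$ are natural, because $Z(C)$ increases with $C$.

For $z\in Z(C)$, a path of length less than $r$ joins $\pi z$ to $C$ inside $g^{-1}(I^{e})$. So $\alpha\beta$ is the structure map.

Conversely, let $y\in\hat g^{-1}(I)$. Let $z$ be an endpoint of its edge, with $z=y$ if $y$ is a vertex. By (5), $\pi z$ belongs to the component $\alpha[y]$, so $\beta\alpha[y]=[z]$. Again by (5), $y$ and $z$ are joined in $\hat g^{-1}(I^{2e})$. So $\beta\alpha$ is the structure map. ∎

## 5 Confidence regions approaching the optimal radius

We keep $\eta$ fixed and put $\xi=\eta\delta_n$. Implicit constants may depend on $M$, $P$ and $\eta$, but not on $n$ or $f$.

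### 5.1 The holes of a random sample

**Lemma 5.1.** *We have $\hat\delta/\delta_n\to1$ in probability.*

*Proof.* The triangle inequality gives
$$
|d_H^E(S_k,S_n)-d_H^E(S_k,M)|\le d_H^E(S_n,M).
$$
Since $\delta_n/\delta_k\to0$, it follows from (2) that $d_H^E(S_k,S_n)/\delta_k\to1$. This ratio equals $\hat\delta/\delta_n$. ∎

The next lemma bounds the volume of holes of arbitrary shape. Its proof is a standard count of connected families of cells, as used in [Pen03].

**Lemma 5.2.** *There is a constant $K$ such that, with probability $1-O(n^{-\eta})$, every component of $\{x\in M:d_M(x,S_n)>\xi\}$ has diameter at most $K\xi$ and volume at most $V:=Lv_d\delta_n^d$.*

*Proof.* Partition $M$ into the Voronoi cells of a maximal $\xi/2$-separated set, breaking ties in a fixed order. Each cell has diameter at most $\xi$. It contains a ball of radius $\xi/4$, so its volume is at least $c\xi^d$ for a constant $c>0$. In particular, there are $O(n)$ cells. Call two cells adjacent if their closures meet. By volume comparison, the degrees of this adjacency graph are bounded independently of $n$.

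Choose an integer $K>V/(c\xi^d)$, noting that this ratio does not depend on $n$. There are $O(n)$ connected families of at most $K$ cells. A family of total volume greater than $V$ misses the sample with probability at most
$$
e^{-np_0V}=n^{-1-\eta}.
$$
So, with probability $1-O(n^{-\eta})$, every connected family of at most $K$ empty cells has volume at most $V$.

On this event there is no connected family of exactly $K$ empty cells, and therefore no larger one. The cells meeting a component of $\{d_M(\cdot,S_n)>\xi\}$ are empty and form a connected family. Both bounds follow. ∎

### 5.2 Coverage

**Theorem 5.1.** *In the setting of Section 2.2, fix $\eta\in(0,1/2]$. There are events $E_n$, depending only on the sample points, with $\mathbb P(E_n)\to1$, on which*
$$
d_I\big(\mathcal F_f,\widehat{\mathcal E}_n\big)\le\hat r_n
\qquad\text{for every $1$-Lipschitz }f\colon M\to\mathbb R .
$$
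*Moreover, $\hat r_n/\delta_n\to(1+\eta)^4\gamma_d+16\eta$ in probability. This limit tends to $\gamma_d$ as $\eta\downarrow0$.*

*Proof.* The limit of $\hat r_n/\delta_n$ follows from Lemma 5.1. Write $\rho=d_H(S_n,M)$. Let $E_n$ be the event that the conclusion of Lemma 5.2 holds and that both $\rho/\delta_n$ and $\hat\delta/\delta_n$ are within $\varepsilon_n$ of $1$. If $\varepsilon_n\to0$ slowly enough, then $\mathbb P(E_n)\to1$. We work on $E_n$ with $n$ large, and take $E_n$ empty for the finitely many remaining $n$.

*Step 1: the envelope on $M$.* Set
$$
g(x)=\min_i\big(f(X_i)+L\,d_M(x,X_i)\big),\qquad g'=\max\{f,\,g-3\xi\}.
$$
Both functions are $L$-Lipschitz, and
$$
f\le g\le f+3\,d_M(\cdot,S_n). \tag{6}
$$
Consequently $\|g-g'\|_\infty\le3\xi$ and $\{f<g'\}\subseteq\{d_M(\cdot,S_n)>\xi\}$.

Let $h=2L^4\gamma_d\hat\delta$. With $V$ as in Lemma 5.2, and since $d\geq2$,
$$
L^3(V/\kappa_d)^{1/d}=2L^{3+1/d}\gamma_d\delta_n<h .
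$$
Condition (M) holds because $h$ and $K\xi$ tend to zero. Theorem 3.1, applied to $f\le g'$, and (1) give
$$
d_I\big(\mathcal F_f,\mathcal F_{g-h/2}\big)\le h/2+3\xi. \tag{7}
$$

*Step 2: the graph.* For $z\in Z$, let $\pi z$ be a nearest point of $M$. We verify the hypotheses of Lemma 4.1 with $r=2\xi$.

Let $x$ be one of the sample points averaged in $z$. Write all of them as $\exp_x(w_j)$, with $|w_j|=O(\delta_n)$, and let $\bar w$ be the average of the $w_j$. By (G2), $z=\exp_x(\bar w)+O(\delta_n^2)$. Hence
$$
|z-\pi z|=O(\delta_n^2). \tag{8}
$$
The adjacency threshold is $(5+o(1))\xi$, so (8) and (G2) give condition 2.

For condition 1, fix any $x\in M$. Consider the vectors $w_i=\exp_x^{-1}(X_i)$ for the sample points with $d_M(x,X_i)\le3\rho$. Given a unit vector $u\in T_xM$, one of these sample points is within $\rho$ of $\exp_x(2\rho u)$. By (G1), it satisfies $|w_i-2\rho u|\le L\rho<2\rho$, and hence $\langle w_i,u\rangle>0$.

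By hyperplane separation, there is a convex combination with $\sum\lambda_iw_i=0$. By (G2),
$$
y:=\sum\lambda_iX_i=x+O(\delta_n^2).
$$
These sample points have pairwise distances at most $6\rho\le7\hat\delta$. Following Maurey's sampling argument, draw $Q$ of them independently with probabilities $\lambda_i$. Their average belongs to $Z$, and its mean squared distance from $y$ is at most $(7\hat\delta)^2/Q\le(\eta\hat\delta)^2$. Thus some $z\in Z$ satisfies $d_M(x,\pi z)\le(1+o(1))\xi<r$.

*Step 3: the values.* If $X_i$ attains the minimum defining $g(x)$, then (6) gives
$$
f(x)+\eta\,d_M(x,X_i)\le g(x)\le f(x)+3\rho .
$$
Hence $d_M(x,X_i)\le3\rho/\eta$. For $x=\pi z$, this index is therefore admissible in the definition of $\hat g(z)$. Every admissible index satisfies
$$
|z-X_i|=d_M(\pi z,X_i)+O(\delta_n^2),
$$
by (8) and (G2). It follows that $|\hat g(z)-g(\pi z)|=O(\delta_n^2)$, which gives condition 3.

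Lemma 4.1 now yields $d_I(\mathcal F_g,\mathcal F_{\hat g})\le8L\xi\le12\xi$. Subtracting $h/2$ from both functions does not change this distance. Together with (7), we obtain
$$
d_I\big(\mathcal F_f,\widehat{\mathcal E}_n\big)\le h/2+15\xi\le\hat r_n. \qquad∎
$$

## 6 Lower bounds

The interleaving distance does not record where on $M$ a feature lies, so an interleaving may exchange features at different locations. We therefore hide a quantity that no such exchange can alter: the *number* of raised saddles.

### 6.1 A valley and a ridge

For $\lambda\ge0$, let $w=(\lambda,0,\dots,0,2)\in\mathbb R^d$, and let $\Sigma$ be the segment $[-w,w]$. Define
$$
T_0(x)=\min\{1,\ \operatorname{dist}(x,\Sigma),\ |x-w|-1,\ |x+w|-1\},
\qquad
T_1(x)=\max\{T_0(x),\ 1-|x_d|\}.
$$
Both functions are $1$-Lipschitz. They equal $-1$ at $\pm w$, and equal $1$ outside a bounded set. Since $|x\pm w|-1\ge1-|x_d|$, they differ exactly on
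$$
D_\lambda=\{x:\operatorname{dist}(x,\Sigma)+|x_d|<1\}.
$$
For $\lambda=0$ this is the double cone, of volume $\kappa_d$.

Let $0<t\le1$. The set $\{T_0<t\}$ is the union of the open $t$-neighbourhood of $\Sigma$ and the balls $B(\pm w,1+t)$. It is connected. The set $\{T_1<t\}$ is obtained by removing the slab $|x_d|\le1-t$. On each side of the slab, what remains is a union of two convex sets that share the point $w$ or $-w$. So $\{T_1<t\}$ has exactly two components.

Lemma 2.1, with $t=1-\varepsilon$, now excludes an $\varepsilon$-interleaving for every $\varepsilon<1$. Thus $d_I(\mathcal F_{T_0},\mathcal F_{T_1})\ge1$. For $\lambda=0$, this is the equality case of Corollary 3.1.

### 6.2 Placing the examples on the manifold

Let $T_0,T_1$ be any $1$-Lipschitz functions on $\mathbb R^d$ that equal a common constant outside the ball of radius $R-2$. Fix $\eta\in(0,1/3)$, and let $D^\eta$ be the open $\eta$-neighbourhood of $\{T_0\ne T_1\}$.

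Let $s>0$ satisfy $Rs\le r_{1+\eta}$. Let $c_1,\dots,c_N\in M$ be the centres of disjoint balls of radius $Rs$. Identify each $T_{c_j}M$ isometrically with $\mathbb R^d$, and put $\chi_j(x)=\exp_{c_j}(sx)$ for $|x|<R$. For $\sigma\in\{0,1\}^N$, let $u_\sigma$ equal $T_{\sigma_j}\circ\chi_j^{-1}$ on the $j$-th ball, and the common constant elsewhere.

**Lemma 6.1.** *There are $1$-Lipschitz Morse functions $f_\sigma$ on $M$ such that*
$$
\|f_\sigma-(1-\eta)s\,u_\sigma\|_\infty\le\eta s,
$$
*and such that $f_\sigma=f_{\sigma'}$ outside $\bigcup_{j:\sigma_j\ne\sigma'_j}\chi_j(D^\eta)$.*

*Proof.* Convolve $T_0$ and $T_1$ with the same smooth probability density, supported in the ball of radius $\eta/2$. The results are $1$-Lipschitz and within $\eta/2$ of the originals. They agree outside $D^\eta$, and are constant outside the ball of radius $R-1$.

Let $\tilde u_\sigma$ be the corresponding smooth functions on $M$. By (G1), the gradient of $(1-\eta)s\,\tilde u_\sigma$ has norm at most $1-\eta^2$. For almost every $e\in\mathbb R^m$, adding $x\mapsto\langle e,x\rangle$ to a given smooth function makes it Morse [GP74, Chapter 1, §7]. Choose one sufficiently small $e$ that does this for all $2^N$ functions. ∎

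For the functions of Section 6.1 and $0<t\le1$, the set $\{u_\sigma<t\}$ has $N+|\sigma|$ components, where $|\sigma|=\sum_j\sigma_j$. Each component contains a point of value $-1$. As before, Lemma 2.1 gives $d_I(\mathcal F_{u_\sigma},\mathcal F_{u_{\sigma'}})\ge1$ when $|\sigma|\ne|\sigma'|$. Rescaling and applying (1), we obtain
$$
d_I\big(\mathcal F_{f_\sigma},\mathcal F_{f_{\sigma'}}\big)\ge(1-3\eta)s
\qquad\text{whenever }|\sigma|\neq|\sigma'|. \tag{9}
$$

**Lemma 6.2.** *Let $A\subseteq B(0,R)$ be measurable, let $\theta>0$ satisfy $\theta^d\operatorname{vol}A<v_d$, and set $s=\theta\delta_n$. The centres $c_j$ can be chosen deterministically so that the cardinality of*
$$
J:=\{j:\chi_j(A)\cap S_n=\varnothing\}
$$
*tends to infinity in probability.*

*Proof.* Choose $L>1$ with $\beta:=L^{d+1}\theta^d\operatorname{vol}A/v_d<1$. For large $n$, the non-empty open set $\{p<Lp_0\}$ contains $N\ge cn/\log n$ disjoint balls of radius $Rs$, where $c>0$ is a constant. By (G1),
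$$
a_j:=P(\chi_j(A))\le\beta\log n/n .
$$
Hence $\mathbb E|J|\ge N(1-\beta\log n/n)^n\to\infty$.

The events $\{j\in J\}$ have pairwise non-positive correlations, since $(1-a_i-a_j)^n\le(1-a_i)^n(1-a_j)^n$. Thus $\operatorname{Var}|J|\le\mathbb E|J|$, and Chebyshev's inequality concludes the proof. ∎

### 6.3 Arbitrary confidence regions

A *procedure* assigns to the data a set $\mathcal C_n$ of Reeb cosheaves. It may depend on $M$ and $P$. We require only that the events below be measurable.

**Theorem 6.1.** *In the setting of Section 2.2, let $0<\gamma<\gamma_d$. There is a sequence $\varepsilon_n\to0$ such that, for every $n$ and every procedure $\mathcal C_n$, some $1$-Lipschitz Morse function $f$ on $M$ satisfies*
$$
\mathbb P\big(\mathcal F_f\in\mathcal C_n\ \text{ and }\ \operatorname{diam}_{d_I}\mathcal C_n\le2\gamma\delta_n\big)\le\varepsilon_n .
$$
*In particular:*

1. *Every estimator has error greater than $\gamma\delta_n$ with probability at least $1-\varepsilon_n$, for some such $f$.*
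2. *Every region with coverage at least $1-\alpha$ for all such filters has diameter greater than $2\gamma\delta_n$ with probability at least $1-\alpha-\varepsilon_n$, for some such $f$.*

*Proof.* Use the functions of Section 6.1 with $\lambda=0$. Choose $\theta\in(2\gamma,2\gamma_d)$, so that $\theta^d\kappa_d<v_d$. Then choose $\eta$ small enough that
$$
\theta^d\operatorname{vol}D^\eta<v_d,\qquad(1-3\eta)\theta>2\gamma .
$$
For large $n$, apply Lemma 6.2 with $A=D^\eta$, and take the filters $f_\sigma$ of Lemma 6.1.

As in Assouad's method, draw $\sigma$ uniformly from $\{0,1\}^N$, independently of the sample. By Lemma 6.1, the data produced by $f_\sigma$ are determined by the sample points and by $(\sigma_j)_{j\notin J}$. Condition on these variables.

The set $\mathcal C_n$ is now fixed. If its diameter is at most $2\gamma\delta_n$, then (9) shows that all $\sigma'$ with $\mathcal F_{f_{\sigma'}}\in\mathcal C_n$ have the same weight $|\sigma'|$. On the other hand, $|\sigma|$ is conditionally a constant plus a $\operatorname{Binomial}(|J|,1/2)$ variable. It takes any given value with probability at most $(1+|J|)^{-1/2}$.

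The probability in the statement, averaged over the filters $f_\sigma$, is therefore at most
$$
\varepsilon_n:=\mathbb E\big[(1+|J|)^{-1/2}\big],
$$
which tends to zero by Lemma 6.2. At least one $f_\sigma$ satisfies this bound. For the finitely many remaining $n$, put $\varepsilon_n=1$.

Assertion 1 follows by taking the closed ball of radius $\gamma\delta_n$ around the estimator. Assertion 2 follows by subtracting the bound from the coverage probability. ∎

*Remark 6.1 (Persistence diagrams).* For Morse filters, the same constant $\gamma_d$ is optimal for degree-zero sublevel persistence diagrams in the bottleneck distance. By the isometry theorem [Les15], this distance equals the interleaving distance of the $H_0$-modules. Lemma 2.1 holds for these modules with ranks in place of cardinalities, which gives the lower bound. Restricting a Reeb interleaving to the intervals $(-\infty,t)$ gives the upper bound.

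### 6.4 Limits of the covering-radius bound

**Proposition 6.1** (The PL–Reeb estimator). *In the setting of Section 2.2, let $\gamma<1$. There are deterministic $1$-Lipschitz Morse functions $f_n$ such that, with probability tending to one,*
$$
d_I(\mathcal F_{f_n},\mathcal R_\delta)\ge\gamma\delta_n
\qquad\text{for every }\delta\ge d_H^E(S_n,M).
$$
*This holds for both the intrinsic and the Euclidean proximity graph.*

*Proof.* Choose $\theta\in(0,1)$ and $\eta\in(0,1/3)$ with $(1-3\eta)\theta>\gamma$. Take $T_0=T_1=\min\{2,|x|\}$ and $R=4$. Apply Lemma 6.2 with $A$ the open unit ball. Let $u$ be the resulting function on $M$, and let $\hat u$ be its interpolation on the proximity graph.

With probability tending to one, $J\ne\varnothing$ and $s\le d_H^E(S_n,M)$. Every component of $\{\hat u<1\}$ contains a sample point from one of the balls $B(c_j,s)$. The sample points in a given ball are pairwise joined by edges lying in $\{\hat u<1\}$. Hence this set has at most $N-|J|<N$ components.

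For $0\le\varepsilon<1$, the set $\{u<1+\varepsilon\}$ has $N$ components, each containing a zero of $u$. Lemma 2.1 gives $d_I(\mathcal F_u,\mathcal F_{\hat u})\ge1$.

Let $f_n$ be the function supplied by Lemma 6.1. Interpolation does not increase the sup norm, so (1) yields $d_I(\mathcal F_{f_n},\mathcal R_\delta)\ge(1-3\eta)s\ge\gamma\delta_n$. ∎

**Proposition 6.2** (Worst-case samples). *Let $M$ be as in Section 2.2, and let $\gamma<1$. For every sufficiently small $\delta>0$, there are a finite set $S\subset M$ with $d_H(S,M)\le\delta$ and two $1$-Lipschitz Morse functions that agree on $S$ and whose Reeb graphs are at distance at least $2\gamma\delta$. Every estimator therefore has error at least $\gamma\delta$ for one of them.*

*Proof.* Use the functions of Section 6.1 with $\lambda>0$, and put $\mu=\sqrt{1+4/\lambda^2}$. The segment $\Sigma$ lies in the hyperplane $x_d=2x_1/\lambda$. Hence, for $x\in D_\lambda$,
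$$
2|x_d-x_1/\lambda|\le|x_d-2x_1/\lambda|+|x_d|\le\mu\operatorname{dist}(x,\Sigma)+|x_d|<\mu .
$$
So $D^\eta$ lies within $\mu/2+\eta$ of a hyperplane. Each of its points is then within that distance of $\partial D^\eta$.

Take $N=1$, and let $S$ be a finite $\eta s$-dense subset of $M\setminus\chi_1(D^\eta)$. By (G1),
$$
d_H(S,M)\le\big((1+\eta)(\mu/2+\eta)+\eta\big)s .
$$
Choose $s$ so that the right-hand side equals $\delta$. The two functions of Lemma 6.1 agree on $S$, and by (9) their Reeb graphs are at distance at least $(1-3\eta)s$. The ratio $(1-3\eta)s/\delta$ tends to $2$ as $\lambda\to\infty$ and $\eta\downarrow0$. ∎

## 7 Conclusions and future development

For unknown Lipschitz filters and random samples of a closed manifold, the covering-radius bound of [PCC26] can be reduced asymptotically by the factor $\gamma_d$, and no further. To first order, the optimal radius matches that bound with a fraction $\gamma_d^{\,d}$ of the sample. This fraction is $\pi/8$ on surfaces and $1/4$ in dimension three. Knowledge of the intrinsic metric does not change the optimal constant.

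These are asymptotic minimax statements. The difficult filters depend on $n$, and the lower bounds do not apply to a filter known in advance, such as a coordinate function. The graph of Section 4 has polynomial size for fixed $\eta$, but is too large for practical use. It would be useful to find a sparse version with finite-sample guarantees. We also leave open the exact constants for manifolds with boundary and for persistent homology in higher degrees.
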